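# THE EXACT RATE OF CONVERGENCE OF THE QUANTILE PROCESS IN SUPREMUM METRICS

Claude

*Autonomous unpublished manuscript*

Shorack proved that the quantile process converges in weighted supremum metrics when the derivative of the quantile function $g$ obeys a growth condition. We find the rate. Suppose only that $g'$ is positive and continuous, and that the weight is of doubling type and keeps the Brownian bridge bounded. For every $n\ge2$ and $1\le p<\infty$, the truncated Kantorovich distance of order $p$ between the process and its limit is determined to within factors that depend on neither $n$ nor $g$. One classical construction always attains this order. If $g'$ is also of doubling type, the order is given by a closed formula. Uniformity in $g$ and the ordered uniform spacings process are then considered.

*Key words and phrases.* Quantile process, weighted approximation, Kantorovich distance, optimal coupling, spacings.

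## I. QUANTILES

**1. Introduction.** Let $\xi_{n1}\le\dots\le\xi_{nn}$ be the order statistics of $n\ge2$ independent Uniform $(0,1)$ rv's with empirical df $\Gamma_n$. Thus $\Gamma_n^{-1}(t)=\xi_{ni}$ for $(i-1)/n<t\le i/n$. Throughout, $g$ has a positive continuous derivative on $(0,1)$, $I$ is the identity and $V$ is a Brownian bridge. Put

$$V_n=n^{1/2}(\Gamma_n^{-1}-I),\qquad Q_n=n^{1/2}[g(\Gamma_n^{-1})-g],\qquad W_n=Q_n/g',\qquad Q=g'V. \tag{1}$$

When $g=F^{-1}$, $Q_n$ has the law of the quantile process of a sample from $F$. Write $\rho_q(x,y)=\sup|x-y|/q$. A star sets a function equal to $0$ outside $T_n=[a_n,1-a_n]$, where $a_n=1/(n+1)$.

Bickel (1967) obtained convergence of $Q_n$ on compact subintervals. Theorem 1 of Shorack (1972) gives $\rho_{qg'}(Q_n^*,Q)\to_p0$ on a special probability space, provided $g'$ stays close enough to a well-behaved envelope. (His interval $[1/n,1-1/n]$ is slightly shorter than $T_n$.) We study the best that any construction can do, namely

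$$d_n=\inf\big\|1\wedge\rho_{qg'}(Q_n^*,Q)\big\|_p=\inf\big\|1\wedge\rho_q(W_n^*,V)\big\|_p . \tag{2}$$

Here $1\le p<\infty$, $\|\cdot\|_p$ is the $L^p$ norm of a rv, and the infimum is over all joint distributions of the sample and $V$. For $p=1$ this is the coupling form of the bounded Lipschitz distance.

Much is known about upper bounds. O'Reilly (1974) identified the weights that give convergence in the uniform case. Csörgő and Révész (1978) obtained the almost sure rate $n^{-1/2}\log n$ for $q=1$, away from the extreme order statistics, when $F(1-F)|f'|/f^2$ is bounded, $f$ being the density. Csörgő, Csörgő, Horváth and Mason (1986) obtained the rate $n^{-\nu}$ in probability for the uniform process and $q=[I(1-I)]^{1/2-\nu}$, $\nu<\frac12$. See Csörgő and Horváth (1993) for general $F$, Mason (2001) for exponential bounds, and Drees and de Haan (1999) for weaker conditions related to $O$-regular variation. Beare and Kaji (2026) characterize convergence in $L^1(0,1)$, without a rate. The lower bounds known to us, which go back to Komlós, Major and Tusnády (1975), measure the error of the uniform process. They do not reflect the roughness or the tails of $g$.

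Theorem 1 below is the main result. For weights satisfying Condition A it bounds $d_n$ above and below by the same sum of three terms, with no further assumption on $g$. Two terms are explicit, and the third is a moment of a functional of one sample. Theorem 2 reduces the third to two integrals when $g'$ is of doubling type. Corollary 2 supplies a rate under the u-shaped form of Shorack's condition, and Corollary 3 treats uniformity. Part II deals with spacings.

Note that $d_n$ is a mean. Our lower bounds make no claim about the best rate in probability or almost surely.

**2. The three terms.** Let $\tau=I(1-I)$ and $L=\log[I/(1-I)]$, so that $T_n=\{|L|\le\log n\}$. A positive continuous function $f$ is *$K$-regular* (of doubling type) if $f(s)\le Kf(t)$ whenever $|L(s)-L(t)|\le1$. It is *regular* if this holds for some $K$. For integers $j$ put

$$t_j=L^{-1}(j),\qquad B_j=\{|L-j|\le\tfrac12\},\qquad B_j^+=\{|L-j|\le1\},$$

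and write $\tau_j=\tau(t_j)$, $q_j=q(t_j)$, $k_j=n\tau_j$. We have

$$e^{-|j|}/4\le\tau_j\le e^{-|j|},\qquad |\log\tau(s)-\log\tau(t)|\le|L(s)-L(t)|. \tag{3}$$

Hence $B_j$ has length at least $\tau_j/2$, and its distance from the complement of $B_j^+$ exceeds $\tau_j/6$. The letter $J$ denotes a finite nonempty set of integers, and $x_J=[\log(e|J|)]^{1/2}$.

CONDITION A. The weight $q$ is $K$-regular, and $\sup_J\min_{j\in J}x_J\tau_j^{1/2}/q_j\le K$.

By Lemma 2 below, a regular $q$ satisfies this for some $K$ if and only if $\rho_q(V,0)<\infty$ a.s. Until the examples, $c$, $C$ and $k_0$ are positive constants depending only on $K$ and $p$, and $k_0$ is large.

Let $m_j$ be the modulus of continuity of $\log g'$ on $B_j^+$, and define

$$\omega_j(h)=1\wedge[h/\tau_j+m_j(h)],\qquad \psi_j(y)=y\,\omega_j(n^{-1/2}y),\qquad \Psi_j(x)=\psi_j(x\tau_j^{1/2})/q_j . \tag{4}$$

These functions are continuous and nondecreasing, and $\psi_j(y)\le y$. Since $\omega_j$ is subadditive,

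$$\Psi_j(ax)\le2a^2\Psi_j(x)\qquad\text{for }a\ge1, \tag{5}$$

and likewise for $\psi_j$. Write $\chi$ for an indicator and $\chi_n=\chi(|W_n|>2|V_n|)$. The three terms are

$$\kappa_n=\sup_{T_n}\frac{\log(e+n\tau)}{n^{1/2}q},\qquad \mu_n=\sup_J\min_{j\in J}\Psi_j(x_J),\qquad \eta_n=\Big\|1\wedge\sup_{T_n}\frac{|W_n|\chi_n}{q}\Big\|_p . \tag{6}$$

The first does not involve $g$. The second measures the roughness of $g'$, together with the part of $V$ outside $T_n$. The third involves only those points where a difference quotient of $g$ exceeds $2g'$. Condition A gives $\kappa_n+\mu_n\le C$.

**3. Some lemmas.**

LEMMA 1. *If $t\in B_j$, $u\ne t$ and $\omega_j(|u-t|)\le\frac16$, then*

$$\Big|\log\frac{g(u)-g(t)}{g'(t)(u-t)}\Big|\le\omega_j(|u-t|).$$

*Consequently, on $B_j$, $\chi_n=1$ implies $\omega_j(n^{-1/2}|V_n|)>\frac16$, and*

$$|V_n|\chi_n\le6\psi_j(|V_n|),\qquad |W_n-V_n|\le6\psi_j(|V_n|)+|W_n|\chi_n . \tag{7}$$

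PROOF. We have $|u-t|\le\tau_j/6$, so $u\in B_j^+$ and the mean value theorem gives the first claim. Thus where $\omega_j(n^{-1/2}|V_n|)\le\frac16$ we have $\chi_n=0$ and $|W_n-V_n|\le2\psi_j(|V_n|)$. Elsewhere $|V_n|\le6\psi_j(|V_n|)$. Since $W_n$ and $V_n$ have the same sign, $|W_n-V_n|$ is at most $|V_n|$ if $\chi_n=0$ and at most $|W_n|$ if $\chi_n=1$. □

LEMMA 2. (a) *Let $\Psi_j$ be any nonnegative, nondecreasing, unbounded functions satisfying* (5). *Put $\mu=\sup_J\min_{j\in J}\Psi_j(x_J)$ and $S_j=1\vee\sup_{B_j}|V|/\tau_j^{1/2}$. Then $\|\sup_j\Psi_j(S_j)\|_p\le C\mu$.*

(b) *For every $J$, $P(\max_{j\in J}|V(t_j)|/\tau_j^{1/2}\ge cx_J)\ge\frac12$.*

PROOF. As a function of $L$, $V/\tau^{1/2}$ is a stationary Ornstein–Uhlenbeck process with correlation $e^{-|s|/2}$ at lag $s$. Hence $P(S_j>z)\le Ce^{-cz^2}$.

Assume $\mu<\infty$, and let $N_j$ be the least integer $N\ge1$ with $\Psi_j([\log eN]^{1/2})>\mu$. By the definition of $\mu$, fewer than $N$ indices have $N_j\le N$. List the integers as $j_1,j_2,\dots$ in nondecreasing order of $N_j$. Then $N_{j_r}>r$, and (5) gives

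$$\Psi_{j_r}(S_{j_r})\le2\mu\,[1+S_{j_r}^2/\log(er)].$$

A union bound shows that $\sup_rS_{j_r}^2/\log(er)$ has an exponential tail. This proves (a).

Given its predecessors in $J$, each $V(t_j)/\tau_j^{1/2}$ is normal with variance at least $1-e^{-1}$. So the maximum in (b) is below $y$ with probability at most $P((1-e^{-1})^{1/2}|N(0,1)|\le y)^{|J|}$. This is at most $\frac12$ for $y=cx_J$. □

We use Theorem 1.1 of Csörgő, Csörgő, Horváth and Mason (1986). It provides a joint distribution of the sample and $V$, which we call the *standard construction*, and absolute constants $r_0,c_1,c_2,c_3$ with the following property. If $\Delta_r=n^{1/2}\sup_{t\le r/n}|V_n(t)-V(t)|$, then

$$P(\Delta_r>c_1\log r+y)\le c_2e^{-c_3y}\qquad\text{for } r_0<r<n,\quad 0\le y\le r^{1/2},$$

and the same holds for the supremum over $t\ge1-r/n$.

LEMMA 3. *In the standard construction, $\|\sup_{T_n}|V_n-V|/q\|_p\le C\kappa_n$.*

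PROOF. We may take $p\ge2$. For integers $1\le r<n$ we have $\Delta_r\le n\xi_{nr}+r+n^{1/2}\sup_{t\le r/n}|V|$, so $\|\Delta_r\|_{2p}\le Cr$. Use the quoted inequality for $y\le r^{1/2}$ and the Schwarz inequality beyond that point. This gives

$$E(\Delta_r-c_1\log r)_+^p\le C+Cr^p\exp(-c_3r^{1/2}/2)\le C.$$

For $r\le r_0$ the moment bound alone suffices.

Let $r_i=2^i\wedge\lceil n/2\rceil$ for $i\ge1$. If $t\le\frac12$ and $i\ge1$ is least with $nt\le2^i$, then $t\le r_i/n$ and $\log(e+n\tau(t))\ge ci$. Hence

$$\sup_{t\le1/2}\frac{n^{1/2}|V_n-V|}{\log(e+n\tau)}\le C+C\sup_i\frac{(\Delta_{r_i}-c_1\log r_i)_+}{i}.$$

The last supremum has $p$th moment at most $C\sum i^{-p}$. The other half of the interval is treated in the same way. □

LEMMA 4. *Let $n\tau(v)\ge1$ and $(\tau(v)/n)^{1/2}/40\le h\le\tau(v)/12$. Put $U=\Gamma_n^{-1}(v)$. For every bounded measurable $\phi\ge0$ there is a number $b$ such that*

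$$P(U>b)\ge c\exp[-72nh^2/\tau(v)],\qquad E[\phi(U)\mid U>b]\ge\frac ch\int_{v+h}^{v+5h}\phi(u)\,du .$$

PROOF. Write $\tau$ for $\tau(v)$ and let $i=\lceil nv\rceil$. The density $f$ of $U$ is proportional to $u^{i-1}(1-u)^{n-i}$, so it is log-concave. Moreover $|(\log f)'(v)|\le1/\tau$, and $|(\log f)''(u)|\le4n/\tau$ for $|u-v|\le\tau/2$.

Since $E(U-v)^2\le3\tau/n$, the set $|u-v|\le3(\tau/n)^{1/2}$ has probability at least $\frac23$. On this set $f\le e^3f(v)$ by concavity of $\log f$. Thus $f(v)\ge c(n/\tau)^{1/2}$, and

$$f(u)\ge c(n/\tau)^{1/2}\exp[-2n(u-v)^2/\tau]\qquad\text{for }|u-v|\le\tau/2 .$$

Put $\pi(u)=P(U>u)$. Integration over $[v+5h,v+6h]$ gives the first inequality for every $b\le v+5h$. Integration over $[v,v+h]$ gives $\pi(v)-\pi(v+h)\ge c$.

The hazard rate $f/\pi$ is nondecreasing, and $1/\pi=(\pi/f)(1/\pi)'$. So for $u\ge v+h$,

$$f(u)\int_v^u\frac{db}{\pi(b)}\ge\pi(u)\Big[\frac1{\pi(u)}-\frac1{\pi(v)}\Big]\ge\pi(v)-\pi(v+h)\ge c .$$

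Fubini's theorem now yields $\int_v^{v+5h}E[\phi(U)\mid U>b]\,db\ge c\int_{v+h}^{v+5h}\phi$. Choose $b\in[v,v+5h]$ at which the integrand is at least its average. □

The next lemma combines discrepancies in many coordinates into one lower bound, valid for every coupling. Its proof starts from the familiar dual functions for monotone rearrangement on the line and uses the extension of McShane (1934).

LEMMA 5. *Let $U$ and $U'$ be identically distributed random vectors in $(0,1)^J$ on one probability space. Let $G_j,H_j$ be bounded continuous nondecreasing functions with $|G_j-H_j|\le\Lambda$. Suppose that for every $j\in J$*

$$\pi_j=P(U_j>b_j)>0,\qquad E[(G_j-H_j)_+(U_j)\mid U_j>b_j]\ge\lambda>0 .$$

*Put $N(u)=|J|^{-1}\sum_j\chi(u_j>b_j)/\pi_j$ and $M=2+16\Lambda\operatorname{Var}[N(U)]/\lambda$. Then*

$$E\max_j|G_j(U_j)-H_j(U_j')|\ge\lambda/(2M).$$

PROOF. Fix $j$. For each real $y$, the sets $A_y=\{s>b_j:G_j(s)>y\}$ and $A_y'=\{s:H_j(s)>y\}$ are empty or are intervals ending at $1$. So one contains the other. Let $Y$ be the bounded Borel set of $y$ for which $A_y\not\subset A_y'$, and put

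$$\varphi_j(s)=\int_Y\chi(s\in A_y)\,dy,\qquad \bar\varphi_j(s)=\int_Y\chi(s\in A_y')\,dy .$$

Then

$$\varphi_j(s)-\bar\varphi_j(s')\le\int\chi(s\in A_y,\ s'\notin A_y')\,dy=[G_j(s)-H_j(s')]_+\,\chi(s>b_j),$$

with equality when $s=s'$.

Let $\Phi(u)=|J|^{-1}\sum\varphi_j(u_j)/\pi_j$, and define $\bar\Phi$ likewise. Write $G(u)$ and $H(u)$ for the vectors with coordinates $G_j(u_j)$ and $H_j(u_j)$, and $|\cdot|$ for the maximum norm. We obtain

$$\Phi(u)-\bar\Phi(u')\le N(u)|G(u)-H(u')|,\qquad E[\Phi(U)-\bar\Phi(U)]\ge\lambda .$$

Since $EN(U)=1$, the set $\{N\le M\}$ is not empty. The function

$$\Theta(z)=\sup\{\Phi(u)-M|G(u)-z| : N(u)\le M\}$$

is therefore finite and $M$-Lipschitz. It satisfies $\Theta(H(u))\le\bar\Phi(u)$ for all $u$, and $\Theta(G(u))\ge\Phi(u)$ when $N(u)\le M$. When $N(u)>M$ we still have $\Theta(G(u))-\Theta(H(u))\ge-M\Lambda$ and $\Phi(u)-\bar\Phi(u)\le\Lambda N(u)$. As $U'$ and $U$ have the same law,

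$$M\,E|G(U)-H(U')|\ge E[\Theta(G(U))-\Theta(H(U))]\ge\lambda-2\Lambda E[N(U);N(U)>M].$$

Finally, $N\le4(N-1)^2/M$ when $N>M\ge2$. So the subtracted term is at most $\lambda/2$. □

**4. The main theorem on the rate of convergence.**

THEOREM 1 (*Exact order of approximation in supremum metrics*). *Let $g$ have a positive continuous derivative, let $q$ satisfy Condition* A, *and let $1\le p<\infty$. Then for all $n\ge2$*

$$c(\kappa_n+\mu_n+\eta_n)\le d_n\le C(\kappa_n+\mu_n+\eta_n),$$

*where $c$ and $C$ depend only on $K$ and $p$. The standard construction achieves the upper bound.*

PROOF. For the upper bound we use the standard construction. We have $\psi_j(|V_n|)\le8\psi_j(|V|)+2|V_n-V|$, so Lemmas 2(a) and 3 give

$$\Big\|\sup_j\sup_{B_j\cap T_n}\psi_j(|V_n|)/q\Big\|_p\le C(\kappa_n+\mu_n). \tag{8}$$

The left side depends only on the law of the sample, so (8) holds in every construction.

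By (7), (8) and Lemma 3, the part of $\rho_q(W_n^*,V)$ that comes from $T_n$ obeys the stated bound. If $B_j$ meets the complement of $T_n$, then $k_j\le e^{1/2}$. Hence $\omega_j(x(\tau_j/n)^{1/2})\ge\frac12$ for $x\ge1$, and $|V|/q\le C\Psi_j(S_j)$ on $B_j$. Lemma 2(a) completes the upper bound.

For the lower bound, fix any joint distribution. Put $\rho=\rho_q(W_n^*,V)$ and $\delta=\|1\wedge\rho\|_p$. Since $\kappa_n+\mu_n\le C$, either of these two terms is at most $C\delta$ once $\rho$ exceeds a fixed multiple of it with probability at least $c$.

STEP 1: $\kappa_n\le C\delta$. Choose $B_j$ meeting $T_n$ with $\kappa_n\le C\log(e+k_j)/(n^{1/2}q_j)$.

Suppose $k_j\le k_0$. Take $t$ on the same side of $\frac12$ as $t_j$ with $|L(t)|=1+\log n$. Then $q(t)\le Cq_j$, $\tau(t)\ge c/n$ and $W_n^*(t)=0$. So $\rho\ge|V(t)|/q(t)\ge c\kappa_n$ with probability at least $\frac12$.

Suppose $k_j>k_0$, so that $B_j\subset T_n$. We adapt the argument based on the law of Erdős and Rényi (1970), using only the monotonicity of $g(\Gamma_n^{-1})$. Put $\ell=(\log k_j)/(16n)$, and place $r\ge k_j^{1/2}$ nonoverlapping cells of length $4\ell$ in $B_j$. Let $u_i$ maximize $g'$ over the closed middle half of cell $i$. Let $v_i$ be a point of that middle half with $|u_i-v_i|=\ell$. Put $\sigma_i=\operatorname{sign}(v_i-u_i)$ and $\theta_i=g'(v_i)/g'(u_i)\le1$.

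The function $g+n^{-1/2}g'W_n$ is nondecreasing, so

$$\sigma_i[W_n(u_i)-\theta_iW_n(v_i)]\le n^{1/2}|g(u_i)-g(v_i)|/g'(u_i)\le n^{1/2}\ell .$$

Therefore

$$Y_i\equiv\sigma_i[V(u_i)-\theta_iV(v_i)]\le n^{1/2}\ell+2\sup_{B_j}|W_n-V| .$$

Condition on $V$ outside the disjoint intervals $(u_i-\ell,u_i+\ell)$. Each $Y_i$ is then the sum of its conditional mean and a residual. The residuals are independent $N(0,\ell/2)$ rv's, independent of the means, and the means are centered normal rv's.

With probability at least $\frac12$, the largest residual exceeds $(\frac12\ell\log r)^{1/2}\ge(\log k_j)/(8n^{1/2})$. Given the residuals, the corresponding mean is nonnegative with probability at least $\frac12$. Hence $\sup_{B_j}|W_n-V|\ge(\log k_j)/(32n^{1/2})$ with probability at least $\frac14$. This completes Step 1.

Now enlarge the probability space to carry a second sample, marked by primes, which forms the standard construction with $V$. Put $\rho'=\sup_{T_n}|W_n-V_n'|/q$. Lemma 3 and Step 1 give

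$$\|1\wedge\rho'\|_p\le C\delta . \tag{9}$$

STEP 2: $\mu_n\le C\delta$. Choose $J$ with $\min_J\Psi_j(x_J)\ge\mu_n/2$. By (5), passing to a subset containing at least half of $J$ lowers this minimum by a factor of at most $4$.

If at least half of $J$ has $|j|>\log n$, keep that part. There $W_n^*(t_j)=0$, and $\Psi_j(x)\le x\tau_j^{1/2}/q_j$. So Lemma 2(b) gives $\rho\ge c\mu_n$ with probability at least $\frac12$, and we are done.

Otherwise keep the indices with $|j|\le\log n$. Next keep the half (rounded up) with the smallest $|j|$. By (3), these satisfy $\log(e+k_j)\ge c|J|$. Last, keep the half with the smallest $\tau_j^{1/2}/q_j$. Condition A, applied to the half with the largest values, bounds this ratio by $C/x_J$. Writing $x=x_J$ for the final set, we have for all $j\in J$

$$\Psi_j(x)\ge c\mu_n,\qquad x^2\le C\log(e+k_j),\qquad x\tau_j^{1/2}\le Cq_j . \tag{10}$$

If some $k_j\le k_0$, then $\Psi_j(x)\le xk_j^{1/2}/(n^{1/2}q_j)\le C\kappa_n$ and Step 1 applies. Also, the term $h/\tau_j$ in (4) contributes at most $x^2/(n^{1/2}q_j)\le C\kappa_n$ to $\Psi_j(x)$. By Step 1 and the subadditivity of $m_j$, we may therefore assume that every $j\in J$ has $k_j>k_0$ and

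$$n^{1/2}h_j[1\wedge m_j(h_j)]\ge c\mu_nq_j,\qquad\text{where } h_j=x(\tau_j/n)^{1/2}/20 . \tag{11}$$

By (10), for $k_0$ large, $B_j^+\subset T_n$ and Lemma 4 applies with $h=h_j$ at every $v\in B_j^+$.

Fix $j$ and write $h=h_j$. Choose $s,t\in B_j^+$ with $|s-t|\le h$ and $\log[g'(s)/g'(t)]=m_j(h)$. Let $r_v(u)=[g(u)-g(v)]/g'(v)-(u-v)$. Then

$$g(u+h)-g(u)=g'(v)[h+r_v(u+h)-r_v(u)]$$

for both $v=s$ and $v=t$. Equating the two expressions gives

$$\tfrac12h[1\wedge m_j(h)]\le h[1-g'(t)/g'(s)]\le\sum_{v=s,t}\big(|r_v(u)|+|r_v(u+h)|\big).$$

The middle term is at most $h$, so each of the four terms on the right may be truncated at $h$. Integrate over $t+2h\le u\le t+3h$. We find that one of $s,t$, call it $v_j$, satisfies

$$\int_{v_j+h}^{v_j+5h}(h\wedge|r_{v_j}|)\,du\ge\tfrac14h^2[1\wedge m_j(h)]. \tag{12}$$

Let $\langle y\rangle$ denote the point of $[-6h,6h]$ nearest to $y$, and define

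$$G_j(u)=\frac{n^{1/2}}{q_j}\Big\langle\frac{g(u)-g(v_j)}{g'(v_j)}\Big\rangle,\qquad H_j(u)=\frac{n^{1/2}}{q_j}\langle u-v_j\rangle,\qquad U_j=\Gamma_n^{-1}(v_j).$$

On $[v_j+h,v_j+5h]$ we have $|G_j-H_j|\ge n^{1/2}(h\wedge|r_{v_j}|)/q_j$. Also $72nh^2/\tau(v_j)\le72ex^2/400\le x^2/2$. So Lemma 4, (11) and (12) provide $b_j$ with

$$\pi_j=P(U_j>b_j)\ge c|J|^{-1/2},\qquad E[\,|G_j-H_j|(U_j)\mid U_j>b_j]\ge c\mu_n . \tag{13}$$

We also need the uniform bound

$$|G_j-H_j|\le Cx^2\mu_n . \tag{14}$$

Choose $i$ with $v_j\in B_i$, so that $|i-j|\le1$. If $\omega_i(12h)>\frac16$, then

$$|G_j-H_j|\le12n^{1/2}h/q_j\le6\psi_i(12n^{1/2}h)/q_j .$$

If $\omega_i(12h)\le\frac16$, Lemma 1 gives the same final bound for $|u-v_j|\le12h$. By that lemma and monotonicity, both functions are truncated to the same value for $|u-v_j|>12h$. Since $\Psi_i(1)\le\mu_n$, (14) follows from (5).

For at least half of $J$, the second inequality in (13) holds with a smaller $c$ for the same one of $(G_j-H_j)_+$ and $(H_j-G_j)_+$. Keep that half, leaving $x$ unchanged. We apply Lemma 5 to it, with $U_j'$ the corresponding order statistics of the second sample. In the second case we interchange $G$ with $H$ and $U$ with $U'$.

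For $i<k$ the maximal correlation of $\xi_{ni}$ and $\xi_{nk}$ equals

$$\Big[\frac{i(n+1-k)}{k(n+1-i)}\Big]^{1/2}=\exp\Big\{-\tfrac12\Big|L\Big(\frac{i}{n+1}\Big)-L\Big(\frac{k}{n+1}\Big)\Big|\Big\};$$

see Székely and Móri (1985) and Papadatos and Xifara (2013). Since $|L(\lceil nv_j\rceil/(n+1))-j|\le2$, functions of $U_j$ and $U_{j'}$ have correlation at most $e^{2-|j-j'|/2}$. Hence

$$\operatorname{Var}[N(U)]\le C|J|^{-2}\sum\pi_j^{-1}\le C|J|^{-1/2}.$$

With (13) and (14), this gives $M\le2+Cx^2|J|^{-1/2}\le C$. Lemma 5 therefore yields

$$c\mu_n\le E\max_j|G_j(U_j)-H_j(U_j')| .$$

This maximum is at most $C\rho'$, because $\langle\cdot\rangle$ is a contraction. It is also at most $C$, by the last inequality in (10). Now (9) gives $\mu_n\le C\delta$.

STEP 3: $\eta_n\le C\delta$. Let $y_j$ solve $\omega_j(n^{-1/2}y_j)=\frac16$. Then $(y-y_j)_+\le6\psi_j(y)$ for all $y\ge0$. At a point of $B_j$ where $\chi_n=1$, Lemma 1 gives $y_j<|V_n|\le6\psi_j(|V_n|)$. At such a point,

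$$|W_n|\le y_j+(|V_n'|-y_j)_++|W_n-V_n'|\le6\psi_j(|V_n|)+6\psi_j(|V_n'|)+|W_n-V_n'| .$$

Apply (8) to both samples, and then use (9). We get $\eta_n\le C(\kappa_n+\mu_n+\delta)\le C\delta$. □

**5. A closed formula and some consequences.** Define $\varepsilon_n\ge0$ by

$$\varepsilon_n^p=n\int_0^{a_n}\Big[1\wedge\frac{n^{1/2}(g(a_n)-g(u))}{q(a_n)g'(a_n)}\Big]^pdu+n\int_{1-a_n}^1\Big[1\wedge\frac{n^{1/2}(g(u)-g(1-a_n))}{q(1-a_n)g'(1-a_n)}\Big]^pdu . \tag{15}$$

The density of $\xi_{n1}$ lies between $n/e$ and $n$ on $(0,a_n)$, and similarly for $\xi_{nn}$. Thus $\varepsilon_n$ measures the outward excursions of the two extreme observations.

LEMMA 6. *Assume Condition* A. *Let $R$ be $K$-regular, let $\tilde g'=R$, and mark with a tilde the quantities formed from $\tilde g$. There is a constant $C_1=C_1(K,p)$ such that*

$$\big\|1\wedge\sup_{T_n}(|\tilde W_n|-C_1|V_n|)_+/q\big\|_p\le C(\kappa_n+\tilde\varepsilon_n).$$

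PROOF. Put $\beta(t)=L(\Gamma_n^{-1}(t))-L(t)$. Consider $t\log(t/s)+(1-t)\log[(1-t)/(1-s)]$ as a function of $y=L(s)-L(t)$. It vanishes at $0$ along with its derivative, and its second derivative is $\tau(s)\ge\tau(t)e^{-|y|}$. So it is at least $\tau(t)|y|/e$ for $|y|\ge1$. Chernoff's binomial bound then gives

$$P(|\beta(t_j)|>y)\le2e^{-k_jy/e}\qquad\text{for }y\ge1 .$$

By regularity, $|\tilde W_n|\le Cn^{1/2}\tau(eK)^{|\beta|}$. Also $n^{1/2}\tau_j/q_j\le k_j\kappa_n$ for $t_j\in T_n$. Hence, for $k_0$ large,

$$\sum_{k_j\ge k_0}E\big[(|\tilde W_n(t_j)|/q_j)^p;\,|\beta(t_j)|>1\big]\le C\kappa_n^p\sum_{k_j\ge k_0}k_j^pe^{-ck_j}\le C\kappa_n^p . \tag{16}$$

The points $t_j$ with $k_j\ge k_0$ cut $T_n$ into intervals whose lengths on the $L$ scale are at most a constant $C_0$. Let $t$ lie in one such interval $[s,s']$. If $|\beta(t)|\le C_0+1$, then $|\tilde W_n(t)|\le C_1|V_n(t)|$ with $C_1=K^{C_0+2}$.

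If $\beta(t)<-C_0-1$, then $\beta(s)<-1$ by monotonicity of $\Gamma_n^{-1}$. Regularity then gives

$$\int_{\Gamma_n^{-1}(t)}^tR\le\int_{\Gamma_n^{-1}(s)}^tR\le C\int_{\Gamma_n^{-1}(s)}^sR .$$

So $|\tilde W_n(t)|/q(t)\le C|\tilde W_n(s)|/q(s)$. Here $s$ is either a point counted in (16) or the point $a_n$, and in the latter case $\xi_{n1}<a_n$. The case $\beta(t)>C_0+1$ is handled in the same way at $s'$. The lemma follows from (15) and (16). □

THEOREM 2 (*The rate in closed form*). *Suppose that Condition* A *holds and that $g'$ is $K$-regular. Then for all $n\ge2$*

$$c(\kappa_n+\mu_n+\varepsilon_n)\le d_n\le C(\kappa_n+\mu_n+\varepsilon_n),$$

*where $c$ and $C$ depend only on $K$ and $p$.*

PROOF. By (7), on $B_j$ we have

$$|W_n|\chi_n\le6C_1\psi_j(|V_n|)+(|W_n|-C_1|V_n|)_+ .$$

So (8) and Lemma 6 give $\eta_n\le C(\kappa_n+\mu_n+\varepsilon_n)$.

Conversely, at either endpoint $t$ of $T_n$ we have $|W_n(t)|/q(t)\le\rho_q(W_n^*,V)+|V(t)|/q(t)$. The last term has norm at most $C\kappa_n$. Hence $\varepsilon_n\le C(d_n+\kappa_n)$. Now apply Theorem 1. □

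Shorack's Condition 1 and the condition of Csörgő and Révész each make $g'$ regular.

COROLLARY 1 (*Ordinary Kantorovich distance*). *Theorems* 1 *and* 2 *remain true when* "$1\wedge$" *is deleted from* (2), (6) *and* (15). *Both sides may then be infinite.*

PROOF. For $a\ge1$, the weight $aq$ satisfies Condition A with the same $K$. Apply the theorems to $aq$, multiply by $a$, and let $a\to\infty$. For the upper bound, use monotone convergence in the standard construction. □

The next result involves the Chibisov–O'Reilly test, in the form

$$\sum_j\exp(-aq_j^2/\tau_j)<\infty\qquad\text{for all }a>0 . \tag{17}$$

LEMMA 7. *Let $q$ be regular and satisfy* (17). *Then Condition* A *holds for some $K$, and $\kappa_n\to0$. Moreover $\varepsilon_n\to0$ uniformly over all $g$ with $K$-regular derivative, for each $K$. Finally $\mu_n\to0$ uniformly over any class for which the functions $\log g'$ are equicontinuous on compact subintervals.*

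PROOF. Given $a>0$, choose $r$ with $\sum_{|j|>r}\exp(-a^2q_j^2/\tau_j)<1/e$. Every $J\subset\{|j|>r\}$ then has $\min_Jx_J\tau_j^{1/2}/q_j<a$. Otherwise each of its $|J|$ terms in the series would be at least $1/(e|J|)$.

An arbitrary $J$ either has at least half its members in $\{|j|>r\}$, or has at most $4r+2$ members, one of which lies in $[-r,r]$. Condition A and the claim about $\mu_n$ follow.

Singletons show that $\tau^{1/2}/q\to0$ at $0$ and $1$. Since $\log(e+n\tau)/(n\tau)^{1/2}$ is bounded on $T_n$ and tends to $0$ on compact subintervals, $\kappa_n\to0$. After the substitution $u=a_ny$, the first bracket in (15) is at most $1\wedge C\kappa_ny^{-C}$. The second is similar, and bounded convergence applies. □

COROLLARY 2 (*Derivatives with a regular envelope*). *Let $g'\le R$ with $R$ $K$-regular, and let $w$ satisfy Condition* A. *For every positive continuous $q$ with $qg'\ge wR$,*

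$$d_n\le C(\kappa_n+\mu_n+\tilde\varepsilon_n),$$

*where the terms on the right are formed with the weight $w$, and $\tilde g'=R$. The bound tends to $0$ if $w$ satisfies* (17).

PROOF. We have $w\le q$ and $|W_n|/q\le|\tilde W_n|/w$. So, by (7), on $B_j$

$$|W_n|\chi_n/q\le\big[6C_1\psi_j(|V_n|)+(|\tilde W_n|-C_1|V_n|)_+\big]/w .$$

Repeat the proof of the upper bound in Theorem 1 with the weight $w$, and use Lemmas 6 and 7. □

REMARK 1. In the u-shaped form of Shorack's Condition 0, the envelope $R$ is comparable to a regular function and $\zeta R/g'$ is bounded. His weight $q\zeta$ dominates a function that is monotone near each end and has a square integrable reciprocal. So its infima $u_j$ over the blocks $B_j$ satisfy $\sum\tau_j/u_j^2<\infty$. By (3), the numbers $w_j=e^{-1}\inf_iu_ie^{|i-j|}$ have the same property. Interpolating $\log w_j$ linearly in $L$ gives a regular $w\le q\zeta$ that satisfies (17). Corollary 2 applies to a constant multiple of $w$.

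**6. Examples.** Let $q=\tau^{1/2-\nu}$ with $0<\nu\le\frac12$. Constants may now depend on $g$, $\nu$ and $p$, and $n$ is large. We have $\kappa_n\asymp n^{-\nu}$ for $\nu<\frac12$, and $\kappa_n\asymp n^{-1/2}\log n$ for $\nu=\frac12$.

Suppose that $m_j(h)\le C(h/\tau_j)^\alpha$ for all $j$ and $h$, where $0<\alpha\le1$. Then for $x\ge1$

$$\Psi_j(x)\le Cx^{1+\alpha}\tau_j^\nu(1\wedge k_j^{-\alpha/2}).$$

If $\nu\ne\alpha/2$, the right side decreases geometrically in $j$ away from $0$ or away from $\pm\log n$. Every $J$ has a member at distance at least $|J|/6-1$ from these three points. If $\nu=\alpha/2$, the right side is at most $Cx^{1+\alpha}n^{-\nu}$ and decreases geometrically for $|j|>\log n$. Hence

$$\mu_n\le\begin{cases}Cn^{-\min(\nu,\alpha/2)}&\text{if }\nu\ne\alpha/2,\\ Cn^{-\nu}(\log\log n)^{(1+\alpha)/2}&\text{if }\nu=\alpha/2 .\end{cases} \tag{18}$$

EXAMPLE 1 (Smooth quantile functions). The Csörgő–Révész condition says that $\tau|g''|/g'$ is bounded. Then (18) holds with $\alpha=1$, so $\mu_n\le C\kappa_n$ and $d_n\asymp\kappa_n+\varepsilon_n$.

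For the normal, logistic and exponential laws, the first bracket in (15) at $u=a_ny$ is at most $C\kappa_n\log(1/y)$, even without truncation. The second behaves in the same way. Thus $d_n\asymp\kappa_n$ for every $p$.

If instead $g'\asymp\tau^{-1-\gamma}$ with $\gamma>0$, then $\varepsilon_n^p\asymp\int_0^1(1\wedge n^{-\nu}y^{-\gamma})^p\,dy$. So $\varepsilon_n$ has order $n^{-\nu}$, $n^{-\nu}(\log n)^{1/p}$ or $n^{-\nu/(\gamma p)}$ according as $\gamma p<1$, $\gamma p=1$ or $\gamma p>1$. For the Cauchy law and $q=1$, $d_n$ has order $n^{-1/2}\log n$ when $p=1$ and $n^{-1/(2p)}$ when $p>1$.

EXAMPLE 2 (A critical weight). Let $\log g'=[\operatorname{dist}(L,\mathbb Z)]^\alpha$ with $0<\alpha<1$. Then $\omega_j(h)\asymp1\wedge(h/\tau_j)^\alpha$ and $\varepsilon_n\le C\kappa_n$. For $\nu\ne\alpha/2$, the bound (18) is attained by a singleton. For $\nu=\alpha/2$, it is attained by $J=\{|j|\le\frac12\log n\}$. Therefore

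$$d_n\asymp n^{-\min(\nu,\alpha/2)}\quad(\nu\ne\alpha/2),\qquad d_n\asymp n^{-\nu}(\log\log n)^{(1+\alpha)/2}\quad(\nu=\alpha/2).$$

The extra factor shows that the supremum over sets in (6) cannot be replaced by a supremum over single blocks.

EXAMPLE 3 (The rate determines the smoothness). Let $q=1$. Suppose that $g'$ is constant near $0$ and near $1$, and has modulus of continuity $\omega$. Only finitely many $m_j$ are nonzero, and the largest of them is comparable to $\omega$. The remaining blocks are covered by (18) with $\alpha=1$. Hence

$$d_n\asymp n^{-1/2}\log n+\omega(n^{-1/2}).$$

So $d_n$ has the order $n^{-1/2}\log n$ of the uniform case if and only if $\omega(h)=O(h\log(1/h))$. This allows $g'$ to be nowhere differentiable on an interval. On the other hand, $d_n$ can tend to $0$ arbitrarily slowly under Shorack's hypotheses.

**7. Uniformity in $g$.** The constants in Theorem 1 do not involve $g$, so that theorem applies unchanged when $g$ depends on $n$. For classes with regular derivatives we obtain a simple criterion.

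COROLLARY 3. *Let $q$ be regular and satisfy* (17). *Let $\mathcal G$ be a class of functions whose derivatives are $K$-regular with a common $K$. Then $\sup_{g\in\mathcal G}d_n\to0$ if and only if $\{\log g':g\in\mathcal G\}$ is equicontinuous on every compact subinterval of $(0,1)$.*

PROOF. Sufficiency follows from Theorem 2 and Lemma 7. For necessity, $d_n\ge c\Psi_j(1)$ forces $\sup_{\mathcal G}m_j((\tau_j/n)^{1/2})\to0$ for each $j$. □

## II. SPACINGS

**8. The ordered uniform spacings process.** Let $g=-\log(1-I)$, and let $\bar X$ be the mean of the exponential observations $g(\xi_{ni})$. Put

$$Z_n=n^{1/2}(\bar X-1)=\int_0^1Q_n\,dt,\qquad Z=\int_0^1Q\,dt .$$

The process of Shorack's Theorem 2 and its limit are

$$D_n=n^{1/2}[g(\Gamma_n^{-1})/\bar X-g]=(Q_n-Z_ng)/\bar X,\qquad D=Q-Zg .$$

THEOREM 3 (*Rate for the ordered uniform spacings process*). *Let $q=\tau^{1/2-\nu}$ with $0<\nu<\frac12$, and let $1\le p<\infty$. Then*

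$$\inf\|1\wedge\rho_{qg'}(D_n^*,D)\|_p\asymp n^{-\nu},$$

*the infimum being over all joint distributions of the sample and $V$.*

PROOF. The lower bound comes from the restriction to $T_n$ alone. At $t=a_n/2$ we have $D_n^*(t)=0$, while $D(t)$ is normal with variance $t/(1-t)-\log^2(1-t)\asymp1/n$.

For the upper bound use the standard construction, and put $\rho=\rho_{qg'}(Q_n^*,Q)$. By Example 1 and Corollary 1, $\|\rho\|_r=O(n^{-\nu})$ for every finite $r$. Also

$$|Z_n-Z|\le\rho\int_0^1qg'\,dt+\int_{(0,1)\setminus T_n}|Q_n|\,dt .$$

The first integral is finite because $\nu<\frac12$. The second is at most

$$n^{1/2}a_n[g(\xi_{n1})+|g(\xi_{nn})-\log(n+1)|+2],$$

which has norm $O(n^{-1/2})$. Now write

$$D_n^*-D=(\bar X^{-1}-1)(Q_n^*-Z_ng^*)+(Q_n^*-Q)-(Z_n-Z)g^*+Z(g-g^*).$$

Since $g/(qg')\le C\tau^\nu$, the weighted suprema of the last three terms have norm $O(n^{-\nu})$.

On the event $\bar X\ge\frac12$ we have $|\bar X^{-1}-1|\le2n^{-1/2}|Z_n|$. Every moment of $Z_n$ and of $\rho_{qg'}(Q_n^*,0)$ is bounded in $n$. So the first term contributes $O(n^{-1/2})$ on this event. The complementary event has exponentially small probability. □
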